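# Adaptive Control with Projection in the Presence of Unmodeled Dynamics: An Exact Condition for Global Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global boundedness of standard model reference adaptive control, with the parameter projected onto a ball, is characterized for single-input linear plants of any order whose state is measured. The unmodeled dynamics are linear and stable, act at the plant input, and cancel no unstable pole. All solutions are bounded for all bounded reference inputs, input disturbances and sensor noise if and only if an associated relay system is asymptotically stable. This condition does not involve the adaptation gain. For scalar plants it reduces to a known sufficient Hurwitz condition, which is shown to be necessary even when the reference is the only input.

## I. Introduction

The counterexample of Rohrs et al. [1] prompted many sufficient conditions for robust adaptive control, typically for small unmodeled dynamics (see, for example, [2], [3], [4]). For scalar plants, Hussain, Matsutani, Annaswamy and Lavretsky [5], following [6], showed that projection alone gives global boundedness if the loop is stable with the gain frozen at its lower bound. Sufficient conditions for higher-order plants, based on a modified law with componentwise projection, were developed in [7], [8], and for input delay in [9]. Linear-like bounds that tolerate small unmodeled dynamics are known in discrete time [10]. To our knowledge, the exact class of unmodeled dynamics tolerated by the standard law has not been determined.

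This paper determines that class for single-input plants of any order with measured state and projection onto a ball, when bounded input disturbances and sensor noise are admitted. Inside the class, the state obeys a linear bound whose constants do not depend on the adaptation gain $\gamma$. Outside it, disturbances and noise of size $O(\gamma^{-1/2})$ make the state unbounded. For scalar plants we also prove the converse of the boundedness criterion of [5] without disturbances or noise.

The class is defined by a relay system. The observation that fast adaptation with projection resembles a relay law comes from the binary adaptive control of Hsu and Costa [11]; see [12, Remark 1] for a recent account of this formal limit. Here the relay system is shown to decide boundedness for every fixed $\gamma$.

## II. The Problem Statement: Plants with Measured State

The plant and the unmodeled dynamics are

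$$\dot x_p=A_px_p+bv,\qquad \dot x_\eta=A_\eta x_\eta+b_\eta(u+d_u),\qquad v=c_\eta^Tx_\eta, \tag{1}$$

where $x_p\in\mathbb R^n$, $x_\eta\in\mathbb R^m$, $b\ne0$, and $A_\eta$ is Hurwitz. We write $G_\eta(s)=c_\eta^T(sI-A_\eta)^{-1}b_\eta$. The measurement is $y=x_p+d_y$, and the reference model is

$$\dot x_m=A_mx_m+br. \tag{2}$$

Here $A_m$ is Hurwitz and $A_m=A_p+b\theta^{\star T}$ for some unknown $\theta^\star$. The reference $r$, the disturbance $d_u$ and the noise $d_y$ are bounded and measurable. Let $P>0$ satisfy $A_m^TP+PA_m=-Q<0$, and put $p=Pb$. The controller is

$$u=\theta^Ty+r,\qquad \dot\theta=\gamma\operatorname{Proj}(\theta,-y\,p^Te),\qquad e=y-x_m, \tag{3}$$

with $\gamma>0$ and the usual projection operator [13]

$$\operatorname{Proj}(\theta,w)=w-f(\theta)\,(\theta^Tw)_+\frac{\theta}{|\theta|^2},\qquad f(\theta)=\frac{(|\theta|^2-\theta_{max}'^2)_+}{\theta_{max}^2-\theta_{max}'^2}. \tag{4}$$

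In (4), $0<\theta_{max}'<\theta_{max}$, $a_+=\max(a,0)$, and $|\cdot|$ is the Euclidean norm. Initial parameters always lie in $\Omega_1=\{|\theta|\le\theta_{max}\}$. For $n=1$, $b=P=1$ and $d_u=d_y=0$, this is the system of [5].

With $\bar x=(x_p,x_\eta)$, we write (1) as

$$\dot{\bar x}=A\bar x+B(u+d_u),\qquad x_p=C\bar x.$$

We assume throughout that $(A,B)$ is stabilizable. Equivalently, $G_\eta$ vanishes at no eigenvalue of $A_p$ in the closed right half plane.

**Lemma 1.** *Solutions of (1)–(4) are unique, exist for all $t\ge0$, and satisfy $\theta(t)\in\Omega_1$. For $\theta\in\Omega_1$, any $w$, any unit vector $\nu$ and any $\alpha\ge0$,*

$$\nu^T\operatorname{Proj}(\theta,w)\ge\alpha\,\frac{\theta_{max}-\nu^T\theta}{2\theta_{max}}-|w-\alpha\nu|. \tag{5}$$

*Proof.* The operator is locally Lipschitz, and $\theta^T\operatorname{Proj}(\theta,w)\le0$ when $|\theta|\ge\theta_{max}$. Thus $\Omega_1$ is invariant. The equation for $\bar x$ then has linear growth, which gives global existence.

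On $\Omega_1$ we have $0\le f(\theta)\le|\theta|^2/\theta_{max}^2\le1$. The operator changes only the component $a$ of $w$ along $\theta$, replacing it by $a-fa_+$. It is therefore positively homogeneous and 1-Lipschitz in $w$, and it suffices to prove (5) for $w=\nu$, $\alpha=1$. With $a_0=\nu^T\theta/\theta_{max}\in[-1,1]$,

$$\nu^T\operatorname{Proj}(\theta,\nu)\ge1-(a_0)_+^2\ge(1-a_0)/2.\qquad\blacksquare$$

We measure the external signals and the adaptation gain together by

$$\rho=\sup|r|+\sup|x_m|+\sup|d_u|+\sup|d_y|+\gamma^{-1/2}.$$

The system has the following *scaling property*. If $\bar x,x_m,r,d_u,d_y$ are multiplied by $a>0$ and $\gamma$ is divided by $a^2$, we obtain a solution with the same $\theta$, and $\rho$ is multiplied by $a$.

## III. Choice of Projection Parameters

Only the outer radius $\theta_{max}$ will matter. Write $z=(x,\xi)\in\mathbb R^n\times\mathbb R^m$ and $\sigma=p^Tx$. The *relay system* is $\dot z=Az+Bu_0$, where

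$$|u_0|\le\theta_{max}|x|,\qquad u_0=-\theta_{max}|x|\operatorname{sgn}\sigma\quad\text{if }\sigma\ne0. \tag{6}$$

A solution is a locally absolutely continuous $z$ on $[0,\infty)$ for which these relations hold almost everywhere with some measurable $u_0$. Positive multiples of solutions are solutions.

**Definition 1.** The triple $(c_\eta,A_\eta,b_\eta)$ belongs to $\mathcal R_\eta(\theta_{max})$ if every solution of the relay system tends to zero.

For $n=1$ and $b>0$, rule (6) says $u_0=-\theta_{max}x$. Membership then means that

$$A_c=A-\theta_{max}BC \tag{7}$$

is Hurwitz. This is the stability hypothesis of [5], imposed there for every admissible plant pole. For general $n$, the method of integral quadratic constraints [14] gives a sufficient test.

**Proposition 1.** *Suppose that $\theta_0\in\Omega_1$ makes $A_0=A+B\theta_0^TC$ Hurwitz, and let $H(s)=C(sI-A_0)^{-1}B$. If, for some $\mu\ge0$ and all real $\omega$,*

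$$\theta_{max}^2|H(j\omega)|^2<|1+\theta_0^TH(j\omega)|^2+\mu\operatorname{Re}p^TH(j\omega), \tag{8}$$

*then $(c_\eta,A_\eta,b_\eta)\in\mathcal R_\eta(\theta_{max})$.*

*Proof.* Along a relay solution put $w=u_0-\theta_0^Tx$, so that $\dot z=A_0z+Bw$. By (6), $\sigma w\le0$ and

$$J(x,w):=(\theta_0^Tx+w)^2+\mu\sigma w-\theta_{max}^2|x|^2\le0.$$

Also $J(x,0)\le0$ for all $x$. Let $w_T$ equal $w$ on $[0,T]$ and zero afterwards, and let $x_T$ be the response to $w_T$ from $z(0)$. Then $\int_0^\infty J(x_T,w_T)\,dt\le0$.

The difference between the two sides of (8) tends to 1 as $|\omega|\to\infty$, so it is at least some $\delta>0$. Splitting $x_T$ into forced and free parts and using Parseval's identity, we obtain

$$0\ge\delta\|w_T\|_2^2-c\,(1+\|w_T\|_2)$$

with $c$ independent of $T$. Hence $w\in L^2$ and $z\to0$. $\blacksquare$

The test is exact for $n=1$ and $b>0$: with $\theta_0=-\theta_{max}$ and $\mu=2\theta_{max}/p$, inequality (8) reads $0<1$.

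It also covers fast unmodeled dynamics whenever $|\theta^\star|\le\theta_{max}$. Take $\theta_0=\theta^\star$, $H_m=(sI-A_m)^{-1}b$ and $E=(G_\eta-1)H_m$. Then

$$H=\frac{H_m+E}{1-\theta^{\star T}E},\qquad \det(sI-A_0)=\det(sI-A_m)\det(sI-A_\eta)\,(1-\theta^{\star T}E).$$

On the imaginary axis, $2\operatorname{Re}p^TH_m=H_m^*QH_m$. Since $|1+a|^2\ge\frac12-|a|^2$, the choice $\mu=4\theta_{max}^2/\lambda_{min}(Q)$ satisfies (8) with margin $\frac12$ when $H=H_m$. The test therefore succeeds when $\|E\|_\infty$ is small. This is the case for $G_\eta(s)=G(\tau s)$ with $G$ stable and strictly proper, $G(0)=1$, and $\tau$ small.

## IV. Main Result

**Theorem 1.** *For the system (1)–(4), with $(A,B)$ stabilizable and $\theta_{max}$ fixed, the following are equivalent.*

*(a) $(c_\eta,A_\eta,b_\eta)\in\mathcal R_\eta(\theta_{max})$.*

*(b) There are $M,\lambda>0$ such that, for all $\gamma$ and $\theta_{max}'$, every solution satisfies*

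$$|\bar x(t)|\le Me^{-\lambda t}|\bar x(0)|+M\rho,\qquad t\ge0. \tag{9}$$

*(c) For some $\gamma$ and $\theta_{max}'$, all solutions are bounded for all bounded $r,d_u,d_y$.*

*If (a) fails, there is a constant $M_1$ with the following property. For all $\gamma$, $\theta_{max}'$ and $\theta(0)$, there are continuous $d_u,d_y$, bounded by $M_1\gamma^{-1/2}$, for which the solution with $r\equiv0$, $x_m(0)=0$ and $\bar x(0)=0$ is unbounded.*

**Theorem 2.** *Let $n=1$, $b>0$ and $d_u=d_y=0$, with $(A,B)$ stabilizable. For any $\gamma$ and $\theta_{max}'$, all solutions are bounded for all bounded $r$ if and only if $A_c$ is Hurwitz. If $A_c$ is not Hurwitz, then for every $\theta(0)$ and every $a>0$ some solution with $\sup|r|\le a$ is unbounded.*

Clearly (b) implies (c). The rest of Theorem 1 is proved in four phases.

1. *The large-signal limit.* Solutions that are large compared with $\rho$ approach relay solutions.
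2. *Contraction.* If the relay system is stable, large solutions halve in bounded time. This gives (a)$\Rightarrow$(b).
3. *Bounded turning.* The direction of a relay trajectory has bounded variation on unit time intervals, however often the relay switches.
4. *Following a relay trajectory.* Bounded disturbances and noise keep the adaptive system within a fixed distance of any relay trajectory. This gives the last assertion, and hence (c)$\Rightarrow$(a).

Theorem 2 is proved in Section IV-E.

### A. Phase I: The Large-Signal Limit

Since $\theta\in\Omega_1$, there is a constant $L_0$, independent of $\gamma$ and $\theta_{max}'$, such that

$$|\dot{\bar x}|\le L_0(|\bar x|+\rho). \tag{10}$$

**Proposition 2.** *Let $(\bar x_k,\theta_k)$ be solutions, each with its own inputs, gain and inner radius, such that $|\bar x_k(0)|\le1$ and $\rho_k\to0$. Then a subsequence of $\bar x_k$ converges uniformly on compact intervals to a relay solution.*

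*Proof.* By (10), Gronwall's inequality and the Arzelà–Ascoli theorem, we may assume that $\bar x_k\to z=(x,\xi)$ uniformly on compact intervals. We may also assume that $\theta_k$ converges weak-$*$ in $L^\infty$ to a function $\theta_\infty$ with values in $\Omega_1$. Passing to the limit in the integral equation gives $\dot z=Az+Bu_0$ with $u_0=\theta_\infty^Tx$. In particular, $|u_0|\le\theta_{max}|x|$.

The functions $w_k=-y_k\,p^Te_k$ converge uniformly on compact intervals to the continuous function $w=-\sigma x$. Let $t_0$ be a Lebesgue point of $\theta_\infty$ with $\sigma(t_0)\ne0$. Put $\alpha=|w(t_0)|>0$ and $\nu=w(t_0)/\alpha$. Integrating (5) gives

$$\frac{\alpha}{2\theta_{max}}\int_{t_0}^{t_0+\delta}(\theta_{max}-\nu^T\theta_k)\,dt\le\frac{2\theta_{max}}{\gamma_k}+\int_{t_0}^{t_0+\delta}|w_k-w(t_0)|\,dt.$$

Let $k\to\infty$, noting that $\gamma_k\to\infty$. Then divide by $\delta$ and let $\delta\to0$. We obtain $\nu^T\theta_\infty(t_0)\ge\theta_{max}$, which forces $\theta_\infty(t_0)=\theta_{max}\nu$. Thus $u_0=-\theta_{max}|x|\operatorname{sgn}\sigma$ at $t_0$. $\blacksquare$

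Taking zero inputs and $\gamma_k\to\infty$, and then scaling, shows that a relay solution starts from every initial state.

### B. Phase II: Contraction

We use a compactness argument familiar from homogeneous differential inclusions [15].

**Proposition 3.** *If (a) holds, there is $T\ge1$, independent of $\gamma$ and $\theta_{max}'$, with the following property. Whenever $|\bar x(t_0)|\ge T\rho$, we have $|\bar x(t)|\le\frac12|\bar x(t_0)|$ for some $t\in[t_0,t_0+T]$.*

*Proof.* Suppose the statement fails for every $T=k\in\mathbb N$. After shifting time and scaling, we have solutions with $|\bar x_k(0)|=1$, $\rho_k\le1/k$, and $|\bar x_k|>\frac12$ on $[0,k]$. Proposition 2 gives a relay solution with $|z(t)|\ge\frac12$ for all $t$, contrary to (a). $\blacksquare$

*Proof of (a)$\Rightarrow$(b).* Put $M_0=2e^{L_0T}$. By (10), if $|\bar x(t')|\ge T\rho$, then $|\bar x|\le M_0|\bar x(t')|$ on $[t',t'+T]$.

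Fix $t$ with $|\bar x(t)|>T\rho$; otherwise there is nothing to prove. Let $t_0\ge0$ be the smallest time such that $|\bar x|\ge T\rho$ on $[t_0,t]$. Either $t_0=0$ or $|\bar x(t_0)|=T\rho$.

As long as $t_i\le t$, let $t_{i+1}$ be the first time after $t_i$ at which the norm equals $\frac12|\bar x(t_i)|$. By Proposition 3, $t_{i+1}-t_i\le T$. Since $\rho>0$, some $i$ satisfies $t_i\le t<t_{i+1}$, and then $i+1>(t-t_0)/T$. Therefore

$$|\bar x(t)|\le M_02^{-i}|\bar x(t_0)|\le2M_0\,2^{-(t-t_0)/T}|\bar x(t_0)|.$$

This proves (9) with $M=2M_0T$ and $\lambda=(\ln2)/T$. $\blacksquare$

### C. Phase III: Bounded Turning

A *forced relay trajectory* is a solution on $[0,\infty)$ of

$$\dot z=Az+Bu_0+\varphi,\qquad |\varphi(t)|\le1, \tag{11}$$

with $u_0$ satisfying (6). In Phases III and IV, the constants $c_i$ and those implied by $O(\cdot)$ depend only on the matrices in (1), on $p$, and on $\theta_{max}$.

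Along such a trajectory define

$$v_i=c_\eta^TA_\eta^{i-1}\xi,\qquad X_0=(1,x),\qquad X_i=(1,x,v_1,\dots,v_i),\qquad U_i=X_i/|X_i|.$$

The next proof descends through a chain of derivatives, in the spirit of Sussmann's bound on the number of switchings [16].

**Proposition 4.** *For every interval $I$ of length at most one and every $0\le i\le m$, we have $\int_I|\dot U_i|\,dt\le c_1$.*

*Proof.* From (6) and (11),

$$\dot x=bv_1+O(|X_0|),\qquad \dot v_i=v_{i+1}+O(|X_0|).$$

Hence $\dot X_i=v_{i+1}\beta_i+O(|X_i|)$, where $\beta_0=(0,b)$ and $\beta_i$ is the last coordinate vector for $i\ge1$. By the Cayley–Hamilton theorem, $v_{m+1}=O(|X_m|)$, so $\dot U_m=O(1)$.

Fix $i<m$, and put $a=v_{i+1}/|X_i|$ and $\beta^\perp=(I-U_iU_i^T)\beta_i$. Then

$$\dot U_i=a\beta^\perp+O(1).$$

The first entry of $U_i$ is positive and that of $\beta_i$ is zero, so $\beta^\perp\ne0$. The angle $\alpha=\arcsin(\beta_i^TU_i/|\beta_i|)$ satisfies $|\beta^\perp|=|\beta_i|\cos\alpha$. Since $\dot U_i\perp U_i$,

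$$\dot\alpha=\frac{\beta^{\perp T}\dot U_i}{|\beta^\perp|}=a|\beta^\perp|+O(1).$$

The last entry of $U_{i+1}$ is $\tau=a/\sqrt{1+a^2}$, and $|a|\le a\tau+1$. Consequently $|\dot U_i|\le\tau\dot\alpha+O(1)$. Integrating by parts, with $|\tau|\le1$ and $|\alpha|\le\pi/2$, gives

$$\int_I|\dot U_i|\,dt\le\frac\pi2\int_I|\dot U_{i+1}|\,dt+O(1).$$

Downward induction from $i=m$ completes the proof. $\blacksquare$

### D. Phase IV: Following a Relay Trajectory

It is classical that measurement noise can reproduce the generalized solutions of a discontinuous system on finite intervals [17]. We need more: the adaptation gain is fixed, the horizon is infinite, and the noise must stay bounded while the trajectory grows.

**Proposition 5.** *Let $\gamma=1$, $r\equiv0$, $x_m(0)=0$ and $\bar x(0)=0$. There is a constant $M_1$ such that, for all $\theta_{max}'$ and $\theta(0)$, and every forced relay trajectory with $|z(0)|\le1$, some continuous $d_u,d_y$ bounded by $M_1$ give $|\bar x(t)-z(t)|\le M_1$ for all $t\ge0$.*

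*Proof.* We first design the measurement $y$, and then find inputs that produce it. Set

$$k_0=|p|(\|A_p\|+1),\qquad N=\sqrt{24k_0\theta_{max}},\qquad \kappa=\frac{N}{4\theta_{max}}=\frac{6k_0}{N},$$

$$D=\frac{2N}{|p|},\qquad L=\max(2\theta_{max},\,4\theta_{max}D).$$

Let $\operatorname{sat}$ denote saturation to $[-1,1]$. Given $z=(x,\xi)$, define $\theta$ and a scalar $q$, with $q(0)=0$, by

$$\begin{aligned}
y&=x+2N\operatorname{sat}(q)\,p/|p|^2, &\qquad \dot\theta&=\operatorname{Proj}(\theta,-y\,p^Ty),\\
h&=\theta^Tx-u_0, & \dot q&=-q+h.
\end{aligned} \tag{12}$$

As in Lemma 1, the solution is global and $\theta\in\Omega_1$. Note that $|y-x|\le D$.

*Step 1: If $q\ge1$ on an interval $I$ of length at most one, then $\int_Ih\,dt\le c_2$.*

On $I$ we have $p^Ty=\sigma+2N$. Put $g=\theta_{max}|x|+\theta^Tx$, so that $0\le g\le2\theta_{max}|x|$. By (6),

$$h\le g-2\theta_{max}|x|\,\mathbf 1_{\{\sigma<0\}}. \tag{13}$$

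Define

$$\psi=2\theta_{max}\min\{1,(-\sigma)_+/N\},\qquad \Phi=\left(\frac{g-L}{\max(1,|x|)}-\psi\right)_+.$$

Both functions are absolutely continuous in time and take values in $[0,2\theta_{max}]$. Also let

$$\mathcal F=\{t\in I:\ p^Tb\,|v_1|\ge2k_0|X_0|\}.$$

We claim that, almost everywhere on $I$,

$$\kappa h\le-\dot\Phi+\kappa L+c_3|\dot U_0|+\mathbf 1_{\mathcal F}|\dot\psi|. \tag{14}$$

On the set where $\Phi=0$ we have $\dot\Phi=0$ almost everywhere. If $\sigma<0$ there, then $h\le0$ by (13). If $\sigma\ge0$, then $\psi=0$, and so $h\le g\le L$. Thus (14) holds on this set.

Where $\Phi>0$ we have $g>L$, $|x|>1$ and $\psi<2\theta_{max}$. The last inequality gives $\sigma>-N$, so $p^Ty>N$. Apply (5) with $\nu=-x/|x|$ and $\alpha=|x|\,p^Ty$. Since $g>4\theta_{max}D$,

$$\nu^T\dot\theta\ge p^Ty\left(\frac{g}{2\theta_{max}}-D\right)\ge\kappa g.$$

Here $\Phi=\theta_{max}-\nu^T\theta-L/|x|-\psi$. On $|x|\ge1$, both $\nu$ and $1/|x|$ are Lipschitz functions of $U_0$. It follows that

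$$\dot\Phi\le-\kappa g+c_3|\dot U_0|+|\dot\psi|. \tag{15}$$

Next, (11) gives

$$|\dot\sigma-p^Tb\,v_1|\le k_0|X_0|. \tag{16}$$

Outside $\mathcal F$, and with $|x|>1$, this yields $|\dot\sigma|\le3k_0|X_0|\le6k_0|x|$. Moreover, $\dot\psi=0$ almost everywhere on $\{\sigma\ge0\}$. Hence, at these times,

$$|\dot\psi|\le\frac{2\theta_{max}}N\,6k_0|x|\,\mathbf 1_{\{\sigma<0\}}=2\kappa\theta_{max}|x|\,\mathbf 1_{\{\sigma<0\}}.$$

Combining this with (13) and (15) proves (14).

It remains to bound $\int_{\mathcal F}|\dot\psi|\,dt$. Consider those connected components of $\{t\in I:p^Tb\,|v_1|>k_0|X_0|\}$ that meet $\mathcal F$. On each of them $v_1$ has constant sign, so $\sigma$ is monotone by (16). Each therefore contributes at most $2\theta_{max}$ to the integral.

Unless such a component is all of $I$, it has an endpoint at which $|v_1|/|X_0|=k_0/p^Tb$. It also contains a point at which this ratio is at least twice as large. Between these two points, the last entry of $U_1$ changes by at least a constant $c_4>0$. By Proposition 4, there are at most $1+c_1/c_4$ such components. Integrating (14), and using Proposition 4 for $U_0$, completes Step 1.

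*Step 2: $|q|\le1+3c_2$.*

Suppose $q(t)>1$, and let $t_0<t$ be the last earlier time with $q(t_0)=1$. By Step 1,

$$W(t'):=\int_{t'}^th\le c_2(1+t-t'),\qquad t_0\le t'\le t.$$

Variation of constants and integration by parts give

$$q(t)=e^{-(t-t_0)}\bigl(1+W(t_0)\bigr)+\int_{t_0}^te^{-(t-t')}W(t')\,dt'\le1+3c_2.$$

Equations (6), (11) and (12) are unchanged when $z,u_0,\varphi,y,h,q$ change sign and $\theta$ is kept. The lower bound follows.

*Step 3: Construction of the inputs.*

Choose $K$ with $A+BK$ Hurwitz, and let

$$\dot\Delta=(A+BK)\Delta+Bh-\varphi,\qquad \Delta(0)=-z(0).$$

Since $h=\dot q+q$, the function $\Delta-Bq$ solves the same stable linear system with input $(A+BK+I)Bq-\varphi$. By Step 2, $\Delta$ is bounded by a constant that is independent of $z$, $\theta(0)$ and $\theta_{max}'$. Define

$$\bar x=z+\Delta,\qquad d_y=y-x-C\Delta,\qquad d_u=K\Delta-\theta^T(y-x).$$

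These inputs are continuous and are likewise uniformly bounded. We have $\bar x(0)=0$, $C\bar x+d_y=y$, and

$$\dot{\bar x}=A\bar x+B(\theta^Tx+K\Delta)=A\bar x+B(\theta^Ty+d_u).$$

Since $x_m\equiv0$, the pair $(\bar x,\theta)$ is the solution of (1)–(4) for these inputs. $\blacksquare$

*Completion of the proof of Theorem 1.* If (a) fails, there is a relay solution $z_0$ that does not tend to zero.

If $z_0$ is unbounded, scale it so that $|z_0(0)|\le1$, and take $z=z_0$ and $\varphi=0$. If $z_0$ is bounded, scale it so that $\sup|z_0|\le1$, and take $z(t)=tz_0(t)$ and $\varphi=z_0$. In both cases $z$ is an unbounded forced relay trajectory with $|z(0)|\le1$.

Proposition 5 now gives the last assertion of the theorem for $\gamma=1$. Scaling by $\gamma^{-1/2}$ gives it for every $\gamma$. $\blacksquare$

### E. Scalar Plants without Disturbances or Noise

*Proof of Theorem 2.* Sufficiency follows from Theorem 1. For necessity, absorb $p>0$ into $\gamma$ and take $x_m(0)=0$. Put $\varepsilon=\theta+\theta_{max}\in[0,2\theta_{max}]$ and $\bar x_m=\sup|x_m|$. Then

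$$\dot{\bar x}=A_c\bar x+B(r+\varepsilon x_p).$$

Inequality (5), with $\nu=-1$ and $\alpha=(x_pe)_+$, gives

$$\dot\varepsilon/\gamma\le-\frac{\varepsilon\,(x_pe)_+}{2\theta_{max}}+(-x_pe)_+.$$

If $|x_p|\ge2\bar x_m$, then $x_pe\ge x_p^2/2$, so $\dot\varepsilon/\gamma\le-(\varepsilon x_p)^2/(8\theta_{max}^2)$. Otherwise $\dot\varepsilon/\gamma\le\bar x_m^2/4$ and $(\varepsilon x_p)^2\le16\theta_{max}^2\bar x_m^2$. Thus, on any interval $I$,

$$\int_I(\varepsilon x_p)^2dt\le\frac{16\theta_{max}^3}\gamma+18\theta_{max}^2\bar x_m^2\operatorname{meas}\{t\in I:|x_p|<2\bar x_m\}. \tag{17}$$

Let $\ell^TA_c=\lambda_0\ell^T$ with $\operatorname{Re}\lambda_0\ge0$ and $\ell\ne0$. By stabilizability we may normalize $\ell^TB=1$. Then $\chi=\ell^T\bar x$ satisfies

$$\dot\chi=\lambda_0\chi+r+\varepsilon x_p.$$

Take $\bar x(0)=RB$ with $R>0$, so that $\chi(0)=R$.

*Case 1: $\operatorname{Re}\lambda_0>0$.* Take $r=0$, so that $\bar x_m=0$. By (17) and the Cauchy–Schwarz inequality, $|e^{-\lambda_0t}\chi(t)-R|$ has a bound independent of $t$ and $R$. Hence $\chi$ is unbounded for large $R$.

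*Case 2: $\lambda_0=j\omega_0$.* Take $r=a\cos\omega_0t$. Fix a period $T$ of $r$, not necessarily the least, so large that

$$aT/2-\sqrt{T(16\theta_{max}^3/\gamma+1)}\ge1. \tag{18}$$

By (17), for $0\le t\le T$ the output $x_p(kT+t)$ differs from

$$F(t)=Ce^{A_ct}\bar x(kT)$$

by at most a constant independent of $k$ and $R$. Functions of the form $Ce^{A_ct}\bar x_0$ make up a finite-dimensional space of analytic functions.

If such a function vanishes identically, the corresponding free solution has $x_p\equiv0$ and $\dot x_\eta=A_\eta x_\eta$, so it tends to zero. Since $|\ell^T\bar x|$ is constant along free solutions, $\ell^T\bar x_0=0$. Therefore $|\chi(kT)|\le c\max_{[0,T]}|F|$ for a constant $c$.

A nonzero analytic function vanishes only on a null set. By compactness of the unit sphere of our space, the measure of $\{t\in[0,T]:|F|\le\delta\max|F|\}$ tends to zero as $\delta\to0$, uniformly over $F\ne0$. We can thus choose $R$ so that $|\chi(kT)|\ge R$ makes the last term of (17) at most 1 on $I=[kT,(k+1)T]$.

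The function $\vartheta=\operatorname{Re}(e^{-j\omega_0t}\chi)$ satisfies

$$\dot\vartheta=(r+\varepsilon x_p)\cos\omega_0t.$$

By (18) and the Cauchy–Schwarz inequality, $\vartheta(kT)\ge R$ implies $\vartheta((k+1)T)\ge\vartheta(kT)+1$. Since $\vartheta(0)=R$, the solution is unbounded. $\blacksquare$

### F. Componentwise Projection

Split $\theta$ and $y$ into blocks $\theta_i$ and $y_i$. Let block $i$ have its own radii and the update law

$$\dot\theta_i=\gamma_i\operatorname{Proj}(\theta_i,-y_i\,p^Te),\qquad \gamma_i\ge\gamma.$$

Blocks of size one give componentwise projection, the type used in [7], [8], [9].

**Corollary 1.** *If all solutions of the relay system tend to zero when $\theta_{max}|x|$ in (6) is replaced by $\sum_i\theta_{i,max}|x_i|$, then (9) holds for the blockwise law.*

*Proof.* Apply the argument of Proposition 2 to each block, at Lebesgue points where $\sigma x_i\ne0$. The limit satisfies the modified rule (6). The scaling property, (10) and Phase II are unchanged. $\blacksquare$

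We do not claim the converse when there is more than one block.

## V. Numerical Examples

### A. The Rohrs Example

Take $A_p=-1$, $b=2$, $A_m=-3$, and

$$G_\eta(s)=\frac{229}{s^2+30s+229}. \tag{19}$$

Then $\det(sI-A_c)=s^3+31s^2+259s+229+458\theta_{max}$. By Theorem 2, all solutions are bounded for every bounded reference exactly when

$$\theta_{max}<3900/229\approx17.03.$$

At equality, an arbitrarily small sinusoid of frequency $\sqrt{259}\approx16.09$ produces an unbounded solution from a suitable initial state. Below the threshold, (9) also covers sensor noise, the second source of instability in [1]. A bounded adaptive feedforward gain $k_r(t)$ is covered too, since $(k_r-1)r$ can be included in $d_u$.

### B. An Unstable Second-Order Plant

Keep (19), and take $b=(0,1)^T$ and

$$A_p=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_m=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad P=\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$

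Then $Q=2I$ and $p=(1,1)^T$. In Proposition 1 choose $\theta_0=-kp$ with $k=\theta_{max}/\sqrt2$, and $\mu=9$. The characteristic polynomial of $A_0$ is

$$(s+1)\bigl(s^3+29s^2+199s+229(k-1)\bigr),$$

which is Hurwitz for $1<k<26$. With $F(s)=(s-1)/G_\eta(s)$, condition (8) becomes

$$2k^2<|F(j\omega)|^2+9\bigl(k+\operatorname{Re}F(j\omega)\bigr).$$

Put $\varpi=\omega^2/229$. Then $\operatorname{Re}F=-1-29\varpi$ and $|F|^2\ge1+230\varpi+443\varpi^2$. Since $443\varpi^2-31\varpi>-0.55$, it suffices that $9k-2k^2\ge8.55$. Hence the standard law satisfies (9), for every $\gamma$, whenever $2\le\theta_{max}\le4.4$.

### C. Stability of All Frozen Gains Is Not Enough

For $n=1$, one frozen gain decides boundedness. For $n=2$, the adaptive system can be unbounded although every frozen gain in $\Omega_1$ is stabilizing. Take $b=(0,1)^T$ and

$$A_p=A_m=\begin{bmatrix}0&1\\-1&-3\end{bmatrix},\qquad P=\begin{bmatrix}7&2\\2&1\end{bmatrix},\qquad G_\eta(s)=\frac1{s^2+2\zeta s+1},$$

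with $\theta_{max}=5.5\zeta$ and $\zeta>0$ sufficiently small. Here $Q=\operatorname{diag}(4,2)$ and $p=(2,1)^T$.

For constant $\theta\in\Omega_1$, the characteristic polynomial $s^4+a_1s^3+a_2s^2+a_3s+a_4$ has the positive coefficients

$$a_1=3+2\zeta,\qquad a_2=2+6\zeta,\qquad a_3=3+2\zeta-\theta_2,\qquad a_4=1-\theta_1.$$

It is Hurwitz, because

$$a_2-a_3/a_1-a_1a_4/a_3=6\zeta+\theta_1+O(\zeta^2)>0.$$

In the relay system write $\xi=(v,\dot v)$, so that $\ddot v+v=w$ with $w=u_0-2\zeta\dot v$. Put $\Delta=x-(-\dot v,v)/3$. Then

$$\dot\Delta=A_m\Delta+(w/3,0),\qquad \tfrac{d}{dt}|\xi|^2=2\dot vw,\qquad |w|\le6\zeta(|\xi|+|\Delta|).$$

For a large fixed $c$ and small $\zeta$, the cone $\Delta^TP\Delta\le c^2\zeta^2|\xi|^2$ is invariant. Indeed, on its boundary the left side decreases at a rate of order $c^2\zeta^2|\xi|^2$, while the derivative of the right side is $O(c^2\zeta^3|\xi|^2)$.

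Start a relay solution with $\Delta=0$ and $\xi\ne0$. Consider any interval of length $2\pi$, and let $R$ be the value of $|\xi|$ at its start. On this interval $\xi$ is within $O(\zeta)R$ of a uniform rotation, and

$$3|x|=R+O(\zeta)R,\qquad 3\sigma=v-2\dot v+O(\zeta)R.$$

Thus $\operatorname{sgn}\sigma$ agrees with its value along the rotation outside a set of measure $O(\zeta)$. Along the rotation,

$$\int\dot v\operatorname{sgn}(2\dot v-v)\,dt=\frac{8R}{\sqrt5},\qquad \int\dot v^2dt=\pi R^2.$$

So over the interval $|\xi|^2/2$ increases by

$$\int\dot vw\,dt=\zeta R^2\left(\frac{44}{3\sqrt5}-2\pi+O(\zeta)\right)>0.$$

The relay solution grows exponentially. By Theorem 1, bounded disturbances and noise make the adaptive system unbounded, for every adaptation gain.

## VI. Summary

For single-input plants with measured state and stable linear unmodeled dynamics that cancel no unstable pole, the standard adaptive law with projection onto a ball is globally bounded under bounded references, disturbances and noise exactly when the relay system (6) is asymptotically stable. In that case the linear bound (9) holds with constants independent of the adaptation gain and of the inner projection radius. For scalar plants, the Hurwitz condition of [5] is necessary even without disturbances or noise.

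For $n\ge2$, the necessity proof uses both an input disturbance and sensor noise. Whether the relay condition remains necessary when $r$ is the only input is left open, as is a closed-form exact test for that condition.
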